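# Weighted subedge averages are near-optimal constraints for BDDC with pointwise weighting in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study BDDC with pointwise weighting for scalar diffusion in two dimensions. The mesh is shape regular, the coefficient takes an arbitrary positive value on each element, and each of the $N$ polygonal subdomains has boundedly many edges. Suppose that some $K$ linear constraints, for instance eigenvector constraints, give the condition number $\kappa^*$. We prove that there exist at most $C(K+N)$ subedges such that one weighted average per subedge, together with the subdomain vertices, gives a condition number of at most $C\kappa^*$. The constant $C$ is independent of the coefficient, the mesh size, the subdomain shapes and the weighting. For connected subfaces in three dimensions, the corresponding statement fails by a power of $H/h$.

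**Keywords:** BDDC, subobjects, adaptive coarse spaces, heterogeneous problems, planar networks

**MSC:** 65N55, 65F08, 05C50

## 1. Introduction

For coefficients that are constant on regular subdomains, the BDDC preconditioner [5] satisfies $\kappa\le C(1+\log(H/h))^2$, where $H$ and $h$ are the subdomain and mesh sizes [15]. For general coefficients more constraints are needed, and there are two ways to choose them.

Adaptive methods take the constraints from eigenvalue problems [11, 16, 19]. They reach any prescribed tolerance, but each constraint is a signed vector spread over a whole edge or face.

Badia, Martín and Nguyen [1, 2] instead cut edges and faces into subobjects and impose one average on each. For regular subobjects of size $L$ that resolve the coefficient, their method BDDC-SO satisfies $\kappa\le C(1+\log(L/h))^2$. Its drawback, as they point out, is the size of the coarse problem. Weighted averages also underlie the theory for quasi-monotone coefficients [20] and the heuristic frugal coarse spaces of [10]. To our knowledge, none of this work determines whether averages can match eigenvectors for a general coefficient without a much larger coarse space.

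We show that they can, for scalar problems in two dimensions with pointwise weighting. Assume a shape-regular mesh and $N$ polygonal subdomains with boundedly many edges each. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of BDDC with vertex constraints only. No $m$ further constraints can bring the condition number below $\lambda_{m+1}$. We prove that, for every coefficient, weighted averages on $C(m+N)$ suitable subedges give
$$\kappa\le C\lambda_{m+1}.$$
No logarithm is lost, and nothing is assumed about the contrast or the layout of the materials. This is an existence result: the subedges are not found more cheaply than the eigenvectors. We also show that connected subfaces in three dimensions do not have this property.

Outside domain decomposition, the closest results that we know are higher-order Cheeger inequalities [9, 14], which turn eigenvectors into disjointly supported functions. They compare one energy with a diagonal form and produce test functions. Here two energies are compared with a third, non-diagonal one, and the disjoint supports must control every function that satisfies the constraints.

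## 2. Model problem and BDDC framework

Let $\Omega\subset\mathbb R^2$ be a polygonal domain with a shape-regular triangulation, not necessarily quasi-uniform. Let $U\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let
$$a(u,v)=\int_\Omega\alpha\,\nabla u\cdot\nabla v\,dx,$$
where $\alpha$ is positive and constant on each triangle.

The subdomains $\Omega_1,\dots,\Omega_N$ are unions of triangles, each bounded by a simple closed polygon. Two closed subdomains are disjoint, or share one node, or share one arc. Each $\partial\Omega_i$ consists of at most $\nu$ shared arcs and arcs of $\partial\Omega$, which may be arbitrarily jagged. An *edge* is the set of nodes interior to a shared arc. The other interface nodes in $\Omega$ are *vertices*. We assume that $\Omega$ contains both interface and non-interface nodes.

Let $W=W_1\times\dots\times W_N$ be the product of the subdomain spaces, with zero values on $\partial\Omega$. Let $\|w\|^2$ be the sum of the subdomain energies, and let $\mathcal H$ replace each $w_i$ by the discrete harmonic function with the same boundary values. A *pointwise weighting* is an operator $E:W\to U$ of the form
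$$Ew(x)=\sum_{i:\,x\in\overline\Omega_i}\delta_i(x)w_i(x),\qquad \delta_i(x)\ge0,\quad\sum_i\delta_i(x)=1 .$$
This covers multiplicity, coefficient and stiffness weights, and those of [1]. It does not cover deluxe scaling.

**Definition 1.** A BDDC method consists of a pointwise weighting and a space $U\subset\widetilde W\subset W$ on which $\|\cdot\|$ is a norm. Its *number of constraints* is the codimension of $\widetilde W$ in $W$.

The preconditioned operator is the identity on the functions that vanish on the interface. On their orthogonal complement in $U$ it equals $(\mathcal HE)(\mathcal HE)^*\ge I$, where $\mathcal HE$ is restricted to $\widetilde W$. Its condition number is therefore
$$\kappa=\sup_{0\ne w\in\widetilde W}\frac{\|\mathcal HEw\|^2}{\|w\|^2}.\tag{1}$$

## 3. Constraints associated with weighted subedges

**Definition 2.** A *subedge system* is a partition of the edges into sets $O$ of consecutive nodes, together with a probability vector $\mu_O$ on each. The associated BDDC-SO space consists of all $w\in W$ that are continuous at the vertices and satisfy
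$$\sum_{x\in O}\mu_O(x)\big(w_i(x)-w_j(x)\big)=0$$
for every subedge $O\subset\partial\Omega_i\cap\partial\Omega_j$.

This is the method of [1] with weighted averages. A subedge with one node plays the role of a vertex between subedges. Continuity at the vertices already makes $\|\cdot\|$ a norm.

## 4. Convergence analysis

In this section, $C$ depends only on $\nu$ and the smallest angle of the mesh.

**Theorem 3.** *In the setting of Section 2, let a BDDC method with $K$ constraints have condition number $\kappa^*$. Then there is a subedge system with at most $C(K+N)$ subedges for which BDDC-SO, with the same weighting, satisfies $\kappa\le C\kappa^*$.*

The proof first reduces the problem to planar networks. Planar duality then replaces the two sides of the interface by a single chain of resistors. Finally, we select a few fluxes between arcs of this chain and thin them out until their supports are disjoint.

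### 4.1. A diagonal correction

We identify quadratic forms with symmetric matrices. We write $A\le_kD$ if $A(f)\le D(f)$ on a subspace of codimension at most $k$. For positive definite forms this is equivalent to $D^{-1}\le_kA^{-1}$. A *Markov form* is a form
$$D(f)=\sum_{x<y}d_{xy}(f_x-f_y)^2+\sum_xd_xf_x^2$$
with nonnegative coefficients. Schur complements of Markov forms are Markov forms.

**Lemma 4.** *Let $A(f)=|Bf|^2$, where each row of $B$ has at most two nonzero entries, of opposite signs if there are two. Let $D$ be a Markov form with $A\le_kD$.*

*(a) There is a measure $\omega$ on the indices, of mass at most $2k$, such that $A(f)\le2D(f)$ whenever $\omega(\operatorname{supp}f)\le\frac12$.*

*(b) There is a diagonal form $V\ge0$ with $A\le4D+2V$ and $V\le_{4k}2D$.*

*Proof.* Let $A\le D$ on a subspace $Y$ of codimension at most $k$. Choose a complement $Y'$ that is $D$-orthogonal to $Y$, and let $\Pi$ be the orthogonal projection onto $BY'$. Splitting $f$ along $Y\oplus Y'$ gives
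$$A(f)\le|\Pi Bf|^2+D(f),\qquad\operatorname{tr}\Pi\le k.\tag{2}$$

(a) Let $\omega(x)$ be the sum of $\Pi_{ee}$ over the rows $e$ that involve $x$. Then $|\Pi Bf|^2\le\omega(\operatorname{supp}f)\,|Bf|^2$, and (2) gives the claim.

(b) Put $F=A-2D$. Maximize $\operatorname{tr}(FX)$ over positive semidefinite $X$ with nonnegative entries and $X_{xx}\le1$. This variant of the program in [8] is bounded and strictly feasible. By duality there are a diagonal $V\ge0$ and a symmetric $Z$ with nonnegative entries such that, at an optimal $X$,
$$G:=V-F-Z\text{ is positive semidefinite},\quad GX=0,\quad Z\circ X=0,\quad V\circ X=V .$$
Here $\circ$ is the entrywise product. Thus $F(f)\le V(f)$ for $f\ge0$. For any $f$ it follows that
$$A(f)\le2A(f_+)+2A(f_-)\le4D(f)+2V(f).$$

The matrix $G\circ X=V-F\circ X$ has zero row sums. Its off-diagonal entries satisfy $(2D_{xy}-A_{xy})X_{xy}\ge2D_{xy}$, because $A_{xy},D_{xy}\le0$ and $0\le X_{xy}\le1$. Hence $V-F\circ X\le2D$, and it remains to show $F\circ X\le_{4k}0$.

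Write $X_{xy}=\psi_x\cdot\psi_y$, and put $g=(B\otimes I)(f_x\psi_x)_x$. By (2),
$$(F\circ X)(f)\le2|(\Pi\otimes I)g|^2-|g|^2 .$$
If row $e$ involves only $x$ and $y$, the component $g_e$ lies in $\operatorname{span}(\psi_x,\psi_y)$. The compression of $\Pi\otimes I$ to the direct sum of these spans has trace at most $2k$. So at most $4k$ of its eigenvalues exceed $\frac12$, which proves the claim. ∎

### 4.2. Planar networks

Consider a graph in a disc with terminals $0,1,\dots,n$ in this order on the circle [4]. We call its edges *links* and give them positive conductances $\gamma$. Its *planar form* $R(f)$, for $f\in\mathbb R^n$, is the least energy of a function with terminal values $f_0=0,f_1,\dots,f_n$. Thus
$$R(f)=\sum_{0\le x<y\le n}c_{xy}(f_x-f_y)^2,\qquad c_{xy}=c_{yx}\ge0 .$$
Components without terminals are discarded.

The form is *closed* if the graph contains the $n+1$ links between cyclically consecutive terminals. It is a *cycle form* if there are no other links. Closed forms are positive definite.

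**Lemma 5.** *Let $R,D_1,D_2$ be closed planar forms with $R\le_kD_1$ and $R\le_kD_2$. There is a cycle form $P$ with $R\le_{8k+1}5P$ and the following property. For all $u,v$ there are $f,g$ with*
$$f-g=u-v,\qquad R(f)+P(g)\le8\big(D_1(u)+D_2(v)\big).$$

*Proof.* Let $Q_0,\dots,Q_n$ be values on the gaps between consecutive terminals. Put $q_x=Q_x-Q_{x-1}$ and $R^*(Q)=q^TR^{-1}q$. By Thomson's principle, $R^*(Q)$ is the least energy of a flow with sources $q$, balanced at terminal $0$.

Such flows are exactly the differences, across links, of functions on the faces that equal $Q_x$ on the face adjoining gap $x$. So $R^*$ is a Schur complement of the Laplacian of the dual graph, and hence a Markov form. The same holds for $D_1^*$ and $D_2^*$.

By hypothesis, $D_1^*+D_2^*\le_{2k}2R^*$. Lemma 4(b) gives a diagonal $V$ with
$$D_1^*+D_2^*\le8R^*+2V,\qquad V\le_{8k}4R^* .$$
Since $R^*$ is definite on $\{Q_0=0\}$, we can increase $V$ slightly so that it is positive and $V\le_{8k+1}5R^*$.

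Let $P$ be the cycle form with resistance $V_{xx}$ across gap $x$. Then $P^*(Q)=\min_{t\in\mathbb R}V(Q-t)$. The starred forms are invariant under adding constants, so
$$D_1^{-1}+D_2^{-1}\le8(R^{-1}+P^{-1}),\qquad P^{-1}\le_{8k+1}5R^{-1}.$$
The second relation gives $R\le_{8k+1}5P$. The first gives the remaining claim, because the minimum of $R(f)+P(g)$ over $f-g=j$ is $j^T(R^{-1}+P^{-1})^{-1}j$, and likewise for $D_1,D_2$. ∎

For disjoint sets $A,B$ of terminals, put $c(A,B)=\sum_{x\in A,\,y\in B}c_{xy}$ and
$$\ell_{AB}(f)=c(A,B)^{-1/2}\sum_{x\in A,\,y\in B}c_{xy}(f_x-f_y),$$
with $\ell_{AB}=0$ if $c(A,B)=0$.

Choose a random spanning forest with exactly one terminal in each tree, with probability proportional to the product of its conductances. Let $T_A$ be the set of nodes in the trees of $A$. Let $\pi(A,B)$ be the probability that some link of the graph joins $T_A$ to $T_B$. The function $\pi$ is monotone and subadditive in each argument. An *arc* is a set of consecutive terminals.

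**Lemma 6.** *Let $R$ be a closed planar form.*

*(a) For a partition of the terminals into $s$ arcs, $\sum_A\sum_{B\ne A}\pi(A,B)\le6s$.*

*(b) For disjoint arcs $A,B$ and all $f$, we have $\ell_{AB}(f)^2\le\pi(A,B)R(f)$.*

*Proof.* (a) Since $R$ is closed, $T_A$ induces a connected subgraph for every arc $A$. Contracting these subgraphs gives a planar graph on $s$ nodes, which has at most $3s$ adjacent pairs.

(b) Let $h_A,h_B$ be the harmonic extensions of the indicators of $A,B$. For distinct nodes $\xi,\eta$, Fomin's identity [7, Section 7] and Wilson's algorithm [21] give
$$\sigma(\xi,\eta):=h_A(\xi)h_B(\eta)-h_B(\xi)h_A(\eta)=\mathbb P(\xi\in T_A,\eta\in T_B)-\mathbb P(\xi\in T_B,\eta\in T_A).$$

We claim that the sum of $\sigma$ along any simple path from $A$ to $B$ is at most $\pi(A,B)$. Fix a forest, and join all terminals to a new node $\infty$ outside the disc. The sets $T_A$, $T_B$ and the set of all remaining nodes are each connected.

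After contracting these three sets, the links between $T_A$ and $T_B$ become parallel, and the third set lies in just one of the regions they bound. Hence one curve crosses each of these links once, with $T_A$ always on the same side, and meets no other link. The path closes through $\infty$ to a Jordan curve, so its signed number of crossings with that curve is $0$ or $\pm1$. It is $0$ if no link joins $T_A$ to $T_B$. Taking expectations proves the claim.

The flow $\gamma\sigma$ has outflow $c(x,B)$ at $x\in A$, inflow $c(A,y)$ at $y\in B$, and no other sources. It has no directed cycle, since the polar angle of $(h_A,h_B)$ strictly increases along it. It is therefore a nonnegative combination of simple paths from $A$ to $B$ with total weight $c(A,B)$. By the claim,
$$\sum_{\text{links}}\gamma\sigma^2\le c(A,B)\,\pi(A,B).$$
Pair this flow with the differences of the harmonic extension of $f$ and apply the Cauchy–Schwarz inequality. ∎

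### 4.3. Reduction of BDDC to planar forms

Replace the energy of each triangle by $\alpha\sum(w_x-w_y)^2$, summed over its three sides. By (1), this changes every condition number by at most a factor $C$. Each subdomain is now a planar network.

Merge each component of $\partial\Omega_i\cap\partial\Omega$ into one node. These nodes and the vertices on $\partial\Omega_i$ are the *corners* of $\Omega_i$. There are at most $\nu$ of them.

Fix $i$ and number the edge nodes on $\partial\Omega_i$ consecutively by $1,\dots,n$, starting at the beginning of an edge. Subdomains with $n=0$ need no treatment. For $w\in W$, let $u\in\mathbb R^n$ hold the values of $w_i$, and let $v\in\mathbb R^n$ hold those of the neighbours. Put $\theta=1-\delta_i$. We use the following forms.

- $S(u)$ is the least energy in $\Omega_i$ with values $u$ and free corners.
- $T(v)$ is the sum, over the edges, of the least energy in the neighbour with values $v$ on that edge and all other values free.
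- $S^0(f)=\sum_{0\le x<y\le n}s_{xy}(f_x-f_y)^2$ is the least energy in $\Omega_i$ with values $f$ and zero corner values. The index $0$ stands for all the corners, and $f_0=\theta_0=0$.
- $J_i(f)=S^0(\theta f)$.

Both $S$ and $T$ are planar forms in which terminal $0$ is isolated.

If $w$ is continuous at the vertices, then $J(w):=\sum_iJ_i(u-v)=\|\mathcal H(w-Ew)\|^2$. Consequently,
$$\big|\,\|\mathcal HEw\|-J(w)^{1/2}\big|\le\|w\|.\tag{3}$$

**Lemma 7.** *Let $\tau=4\kappa^*$. There are integers $k_i$ with $\sum_ik_i\le C(K+N)$ such that $J_i\le_{k_i}\tau S$ and $J_i\le_{k_i}\tau T$.*

*Proof.* Let $k_i$ be the number of positive eigenvalues of the form $J_i(u-v)-\tau(S(u)+T(v))$. Restricting to $v=0$ or $u=0$ gives the two inequalities.

Take a $k_i$-dimensional space of pairs on which this form is positive definite. Extend each pair with least energy to the patch formed by $\Omega_i$ and its edge neighbours, and by zero to the other subdomains. Requiring zero corner values imposes at most $\nu(\nu+1)$ conditions. We obtain a space $Z_i\subset W$ of functions that vanish at all vertices and satisfy $J_i(u-v)>\tau\|w\|^2$ for $w\ne0$.

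Divide the subdomains into at most $\nu^2+\nu+1$ classes, such that the patches within a class have no subdomain in common. For each class, $J(w)>\tau\|w\|^2$ for all nonzero $w\in\bigoplus Z_i$. By (3), this sum meets the given BDDC space only in $0$. Its dimension is therefore at most $K$. Summing over the classes proves the lemma. ∎

The form $J_i$ need not be Markov, because $\theta$ varies. The next lemma removes this difficulty.

**Lemma 8.** *There are five planar forms whose sum $\Sigma$ satisfies $J_i\le C\Sigma$, and $\Sigma\le CD$ for every Markov form $D\ge J_i$.*

*Proof.* Put $m_{xy}=\min(\theta_x,|\theta_x-\theta_y|)$ and
$$M(f)=\sum_x\sum_{y\ne x}s_{xy}m_{xy}^2f_x^2 .$$
This is the planar form of a star centred at terminal $0$.

We first bound $M$ by Maz'ya's truncation method [18]. We may assume $f\ge0$. For $l\in\mathbb Z$ put $f^l=\min((f-2^l)_+,2^l)$, so that $\sum_lD(f^l)\le D(f)$. Consider a pair $x,y$ with $f_x>0$.

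- If $f_y\ge f_x/4$, some $l$ has $f^l_x=f^l_y\ge f_x/16$.
- Otherwise, some $l$ has $f^l_y=0$ and $f^l_x\ge f_x/4$.

In both cases $m_{xy}f_x\le16|\theta_xf^l_x-\theta_yf^l_y|$. Hence
$$M(f)\le512\sum_lJ_i(f^l)\le512\,D(f).\tag{4}$$

Next put $\chi_l(x)=\min\{1,(2-|\log_2\theta_x-l|)_+\}$, with $\chi_l(x)=0$ if $\theta_x=0$. Each $x$ has $\chi_l(x)>0$ for at most four $l$. For these $l$ and all $y$,
$$\theta_x/4\le2^l\le4\theta_x,\qquad 2^l|\chi_l(x)-\chi_l(y)|\le Cm_{xy}.\tag{5}$$

Let $h_l$ be the harmonic extension of $\chi_l$ to $\Omega_i$, and put $\phi_l=(2h_l-1)_+\le h_l$. Let $R_l$ be the planar form with conductances $\gamma_{\xi\eta}\phi_l(\xi)\phi_l(\eta)$.

Within a residue class of $l$ modulo $4$ we have $\sum h_l\le1$, so the $\phi_l$ have disjoint supports. The sum of $4^lR_l$ over a class is therefore a planar form. These four sums and $M$ are the five forms.

Let $\mathcal L$ be the Laplacian of the network of $\Omega_i$. We use the identity
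$$\mathcal L(\phi z)=\sum_{\text{links}}\gamma_{\xi\eta}\phi_\xi\phi_\eta(z_\xi-z_\eta)^2+\sum_\xi\phi_\xi(\mathcal L\phi)_\xi\,z_\xi^2 ,\tag{6}$$
whose left side is the energy of $\phi z$.

*Upper bound for $\Sigma$.* Take $\phi=h_l$, and choose an extension $z$ of $f$ so that $h_lz$ is the harmonic extension of $\chi_lf$. This is possible because that extension vanishes wherever $h_l$ does. Comparing (6) with the same identity for $S^0$ gives
$$R_l(f)\le\sum_{x<y}s_{xy}\chi_l(x)\chi_l(y)(f_x-f_y)^2 .$$
For the pairs that occur here, $\theta_y|f_x-f_y|\le|\theta_xf_x-\theta_yf_y|+16m_{xy}|f_x|$. Thus $\sum_l4^lR_l\le C(J_i+M)$, and (4) gives $\Sigma\le CD$.

*Lower bound for $\Sigma$.* Take $\phi=\phi_l$, write $\chi=\chi_l$, and let $z$ be a minimizer for $R_l(f)$. Wherever $\phi>0$ we have $\mathcal L\phi\le2\mathcal Lh_l$. So (6) gives
$$S^0(\phi f)\le R_l(f)+2\sum_{x<y}s_{xy}(\chi_x-\chi_y)(\phi_xf_x^2-\phi_yf_y^2).$$
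In the last sum we may replace $f$ by $0$ where $\phi=0$. Moreover, $|\phi_x-\phi_y|\le2|\chi_x-\chi_y|$ and
$$\phi_xf_x^2-\phi_yf_y^2=(\phi_xf_x-\phi_yf_y)(f_x+f_y)-(\phi_x-\phi_y)f_xf_y .$$
Young's inequality and (5) now yield $\sum_l4^lS^0(\phi_lf)\le C\Sigma(f)$.

Finally, suppose that $\theta_x,\theta_y$ are positive and within a factor $2$ of each other. Then $\phi_l(x)=\phi_l(y)=1$ for some $l$, and $|\theta_xf_x-\theta_yf_y|\le2^{l+1}|f_x-f_y|+m_{xy}|f_x|$. For all other pairs, $|\theta_xf_x-\theta_yf_y|\le2m_{xy}|f_x|+2m_{yx}|f_y|$. Hence $J_i\le C\Sigma$. ∎

By Lemmas 7 and 4(b), $J_i$ is bounded by a Markov form $4\tau S+2V\le_{4k_i}8\tau S$, and similarly for $T$. So each form $R$ of Lemma 8 satisfies $R\le_{4k_i}D_1$ and $R\le_{4k_i}D_2$, where $D_1=C\tau S$ and $D_2=C\tau T$.

Add the same small cycle form to $R$, $D_1$ and $D_2$, so that all are closed. Since $\|\cdot\|$ is a norm on the functions continuous at the vertices, we can take it so small that these functions satisfy
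$$\sum_i\big(D_1(u)+D_2(v)\big)\le C\tau\|w\|^2.\tag{7}$$
Lemma 5 now assigns to each $R$ a cycle form $P$ with
$$R\le_{k_R}5P,\qquad\sum_Rk_R\le C(K+N).$$
Every edge node is a terminal of ten forms $R$, five from each side.

### 4.4. Construction of the subedges

We use the following strengthening of the Kadison–Singer theorem of [17], due to Kyng, Luh and Song [13, Theorem 1.4]. Let $\zeta_\beta$ be independent real random variables with finite support, and let $v_\beta$ be vectors. Then some outcome satisfies
$$\Big\|\sum_\beta(\zeta_\beta-\mathbb E\zeta_\beta)v_\beta v_\beta^T\Big\|\le4\,\Big\|\sum_\beta\operatorname{Var}(\zeta_\beta)(v_\beta v_\beta^T)^2\Big\|^{1/2}.\tag{8}$$
Our use of it, with a lower bound on one space and upper bounds on others, follows the idea of subgraph sparsification [12].

**Lemma 9.** *There is a subedge system with at most $C(K+N)$ subedges such that, for each of the pairs $(R,P)$ above,*
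$$R(g)\le C\big(R(f)+P(g)\big)$$
*whenever all subedge averages of $f-g$ vanish.*

*Proof. Step 1: marking nodes.* We will mark certain nodes, always including terminal $0$. A *run* is a maximal set of consecutive unmarked nodes. For a given $R$, Lemma 4(a) lets us mark at most $4k_R$ edge nodes so that every run has $\omega$-measure at most $\frac12$. Then $R\le10P$ on functions supported in one run. This remains true when more nodes are marked.

Let a run lie between the marked nodes $p$ and $p'$. Parametrize it by the $P$-resistance from $p$, and split it at the midpoint into two *halves*, with *anchors* $p$ and $p'$. For a nonempty half $A$ with anchor $p$, define $g^A$ as follows:

- it equals $g-g_p$ on $A$;
- it goes linearly from the innermost node of $A$ to the value $0$ at $p'$;
- it vanishes outside the run.

Let $P_A$ be the part of $P$ on the links from $p$ through $A$. The Cauchy–Schwarz inequality gives $P(g^A)\le2P_A(g)$. Thus
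$$R(g^A)\le20P_A(g),\qquad\sum_AP_A\le P.\tag{9}$$

Now mark the last node of the first half of each run, if there is one. Every later run lies in one of the present halves. By (9), the terms of $R(g)$ with both nodes in the same run will therefore sum to at most $20P(g)$.

Take the union of the marks over all forms, and also mark the first and last node of every edge. This gives $z_0\le C(K+N)$ marked edge nodes.

*Step 2: bounding the degrees.* The *cells* of a form are its runs and its marked nodes. For a cell $X\ne\{0\}$, let $\deg X$ be the sum of $\pi(X,Y)$ over its ten forms and all their other cells $Y$. With $z$ marked edge nodes, the degrees sum to at most $120z$, by Lemma 6(a). By subadditivity, marking a node outside $X$ does not lower $\deg X$.

Suppose that a run $I$ has degree above $960$. For $X\subset I$, let $\varphi(X)$ be the same sum over the cells $Y\neq I$. Mark the first $p\in I$ with $\varphi(\{x\in I:x\le p\})\ge480$. By subadditivity, also $\varphi(\{x\in I:x\ge p\})\ge480$. Repeat this while such a run exists.

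To count the new marks, call two successive marked nodes of an edge, with the nodes between them, a *segment*. Each new mark replaces one segment by two, each of whose cells have total degree at least $480$. A cell lies in at most two segments. After $t$ new marks we thus have $480t\le240(z_0+t)$, so $t\le z_0$.

The marks are now fixed. There are at most $2z_0$ of them, and every run has degree at most $960$.

*Step 3: bundles and rectangles.* Fix $R$. Its *parts* are its marked nodes and the nonempty halves of the final runs, for which (9) also holds. Let $\hat g$ equal $g$ at marked nodes, and the value of $g$ at the anchor on each half.

Let $R'$ consist of the terms of $R$ that join different cells. By (9), $R'(g-\hat g)\le2\sum_AR(g^A)\le40P(g)$. Together with Step 1, this gives
$$R(g)\le2R'(\hat g)+100P(g),\qquad R'(\hat g)\le2R(g)+80P(g).\tag{10}$$

A *bundle* $\beta$ is an unordered pair of parts $A,B$ in different cells with $c(A,B)>0$. Fix an order of its two ends and write $\ell_\beta=\ell_{AB}$. Let $\pi_\beta$ be the value of $\pi$ on the two cells, which is positive by Lemma 6(b). Since $\hat g$ is constant on parts,
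$$R'(\hat g)=\sum_\beta\ell_\beta(\hat g)^2 .$$

Let $m$ be an integer to be chosen later, and put $\rho=4m^2$. Cutting at the quantiles of $x\mapsto c(x,B)$, divide $A$ into at most $2m$ arcs $A'$. Each of these *pieces* is a single node or satisfies $c(A',B)\le c(A,B)/m$. Divide $B$ in the same way.

The rectangles $A'\times B'$ give functionals $\ell_{A'B'}$. We list them as $\ell_{\beta s}$, $1\le s\le\rho$, adding zero functionals if necessary.

On $A\cup B$ we have $g-\hat g=g^A+g^B$, where $g^A=0$ if $A$ is a marked node. By Lemma 6(b) and (9), each $\ell\in\{\ell_\beta,\ell_{\beta s}\}$ satisfies
$$\ell(f)^2\le\pi_\beta R(f),\qquad\ell(g-\hat g)^2\le40\pi_\beta P(g).\tag{11}$$
For each $s$, the Cauchy–Schwarz inequality also gives
$$\sum_\beta\ell_{\beta s}(f)^2\le R'(f).\tag{12}$$

*Step 4: selecting bundles.* Consider tuples $\big(g,(f^s,g^s)_{s\le\rho},(t_I)_I\big)$, where $I$ ranges over the runs of $R$ and $t_I\in\mathbb R$. Give them the squared norm
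$$R(g)+P(g)+\sum_s\big(R(f^s)+P(g^s)\big)+\sum_It_I^2 .$$
Write $I\sim\beta$ if an end of $\beta$ lies in $I$. Let $v_\beta$ represent the functional
$$\ell_\beta(\hat g)+\rho^{-1/2}\sum_s\Big(\ell_{\beta s}(f^s)+\ell_{\beta s}\big(g^s-\widehat{g^s}\big)\Big)+\pi_\beta^{1/2}\sum_{I\sim\beta}t_I .$$
Two cells carry at most four bundles, so Step 2 gives $\sum_{\beta\sim I}\pi_\beta\le3840$. With (10)–(12) and $R'(g-\hat g)\le40P(g)$, we obtain
$$|v_\beta|^2\le C_0\pi_\beta,\qquad\Big\|\sum_\beta v_\beta v_\beta^T\Big\|\le C_0 .$$
The constant $C_0$ is absolute. In particular, it does not depend on $m$.

Put $\varepsilon=(16C_0)^{-2}$ and $p_\beta=\min(1,\pi_\beta/\varepsilon)$. Let $\zeta_\beta$ equal $1/p_\beta$ with probability $p_\beta$, and $0$ otherwise. It has mean $1$ and variance at most $\varepsilon/\pi_\beta$, so the right side of (8) is at most $\frac14$.

Fix an outcome satisfying (8), and call $\beta$ *selected* if $\zeta_\beta\ne0$. Test (8) on tuples with only one nonzero component. Using (10) for the component $g$, we get
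$$R(g)\le4\sum_\beta\zeta_\beta\ell_\beta(\hat g)^2+201P(g).\tag{13}$$
The components $f^s$ and $g^s$ give, for every $s$,
$$\sum_\beta\zeta_\beta\ell_{\beta s}(f)^2\le(C_0+1)\rho R(f),\qquad\sum_\beta\zeta_\beta\ell_{\beta s}(g-\hat g)^2\le(C_0+1)\rho P(g).\tag{14}$$
The component $t_I$ gives $\sum_{\beta\sim I}\zeta_\beta\pi_\beta\le C_0+1$.

A selected bundle has $\zeta_\beta\pi_\beta\ge\varepsilon$. After this selection is made for all forms, each run therefore contains an end of at most $\Delta=10(C_0+1)/\varepsilon$ selected bundles. The number $\Delta$ is independent of $m$.

*Step 5: making the supports disjoint.* Call a rectangle *heavy* if $c(A',B')\ge c(A,B)/(2\rho)$. The heavy rectangles carry at least half of $c(A,B)$. Independently for each selected bundle of each form, pick a heavy rectangle with probability proportional to $c(A',B')$. A given piece with more than one node is then picked with probability at most $2/m$.

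Consider two selected bundles with ends in the same run. The corresponding *bad event* is that their picked pieces in this run intersect and both have more than one node. At most $4m$ pairs of their pieces intersect, so this event has probability at most $16/m$. It is independent of the family of all other bad events except at most $4\Delta$ of them.

Fix an absolute constant $m\ge16e(4\Delta+1)$. By the Lovász local lemma [3], some choice avoids all bad events.

For each chosen rectangle $A'\times B'$, impose on the jump $j$ the conditions
$$\sum_{x\in A'}c(x,B')\,j_x=0,\qquad\sum_{y\in B'}c(A',y)\,j_y=0.\tag{15}$$
These follow from a subedge system built as follows.

1. Every marked edge node and every chosen one-node piece on an edge is a subedge.
2. The other chosen pieces are pairwise disjoint. Cut them at the nodes of item 1, and restrict and normalize their weights.
3. The remaining gaps are subedges too. They receive the arithmetic average, as does any subedge whose restricted weights vanish.

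Each run contains at most $\Delta$ chosen pieces, so there are at most $Cz_0$ subedges.

*Step 6: the estimate.* Let $j=f-g$ have zero subedge averages, and let $s$ index the chosen rectangle of a selected bundle $\beta$. By (15), $\ell_{\beta s}(g)=\ell_{\beta s}(f)$. The rectangle is heavy and $\hat g$ is constant on both ends, so
$$\ell_\beta(\hat g)^2\le2\rho\,\ell_{\beta s}(\hat g)^2\le4\rho\big(\ell_{\beta s}(f)^2+\ell_{\beta s}(g-\hat g)^2\big).$$
Bound the right side by its sum over all $s$, and apply (13) and (14). This gives $R(g)\le C\rho^3(R(f)+P(g))$, and $\rho$ is an absolute constant. ∎

*Proof of Theorem 3.* Let $w$ belong to the BDDC-SO space of Lemma 9. For each form $R$, take $f,g$ from Lemma 5. The subedge averages of $f-g=u-v$ vanish, so
$$R(u-v)\le2R(f)+2R(g)\le C\big(R(f)+P(g)\big)\le C\big(D_1(u)+D_2(v)\big).$$
Lemma 8 and (7) give $J(w)\le C\tau\|w\|^2$. By (3) and (1), $\kappa\le C\kappa^*$. ∎

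**Corollary 10.** *In the setting of Section 2, fix a pointwise weighting. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of BDDC with vertex constraints only, continued by ones. For every $m\ge0$, some subedge system with at most $C(m+N)$ subedges has $\kappa\le C\lambda_{m+1}$. No $m$ constraints added to the vertex constraints give $\kappa<\lambda_{m+1}$.*

*Proof.* Let $Z$ be the orthogonal complement of $U$ in the vertex-constrained space, and let $G=\mathcal HE|_Z$. On the discrete harmonic functions in $U$, the preconditioned operator is $I+GG^*$. Adding $m$ constraints replaces $Z$ by a subspace $Z'$ of codimension at most $m$, and gives $\kappa=1+\|G|_{Z'}\|^2$. By the min–max principle, the least possible value is $\lambda_{m+1}$. Apply Theorem 3 to an optimal choice, for which $K\le m+\nu N$. ∎

**Remark 11.** The construction uses local eigenvectors, semidefinite programs and the selection (8). Polynomial-time results of the type (8) have recently appeared [6], but we make no claim about setup cost. The constants are large and have not been optimized. The averages (15) depend on $\alpha$, and the theorem makes no statement about arithmetic averages.

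## 5. A three-dimensional channels problem

Split $\Omega=(0,1)^2\times(-1,1)$ into the lower cube $\Omega_1$ and the upper cube $\Omega_2$. Use trilinear elements on a uniform mesh of size $h$. Definition 1 and (1) apply unchanged. A set of interface nodes is *connected* if any two of its nodes are joined by steps within the set, each between nodes of a common element. In this section $c$ and $C$ are absolute positive constants.

**Theorem 12.** *Let $r\ge q\ge4$ be integers and let $1/h=4qr+1$. There is an elementwise constant coefficient with the following properties.*

*(a) Some BDDC method with $q^2$ constraints has $\kappa\le C$.*

*(b) For every pointwise weighting, any $K$ linear constraints on the jump that are supported in pairwise disjoint connected sets give $\kappa\ge c\min(q,\,h^{-2}/K)$.*

For $r=q$, a number of constraints of order $H/h$ thus gives a bounded condition number. In contrast, even $(H/h)^{3/2}$ connected subfaces leave $\kappa\ge c(H/h)^{1/2}$.

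*Proof.* Index the elements of $\Omega_2$ by $(i,j,l)$ with $0\le i,j,l\le4qr$, where $l=0$ is the layer at the interface. Colour the positions $(4i'+1,4j'+1)$, $0\le i',j'<qr$, by $(i',j')$ modulo $q$. Number the colours $b=1,\dots,q^2$. Channel $b$ consists of the following elements:

- the columns $(i,j,l)$, $0\le l\le2b$, over the positions $(i,j)$ of colour $b$;
- the elements $(i+1,j,2b)$ for these positions;
- all elements $(i,j,2b)$ that do not touch $\partial\Omega$ and have $i\equiv3$ or $j\equiv3\pmod4$.

Each channel is connected and touches neither another channel nor $\partial\Omega$. Let $X_b$ be its set of interface nodes, let $X=\bigcup_bX_b$, and let $n=|X|=4q^2r^2$. The interface has $4n$ nodes. Let $\Pi_0$ be the orthogonal projection of $\mathbb R^X$ onto the functions that are constant on each $X_b$.

In $\Omega_2$, put $\alpha=t$ on the channels and $\alpha=1/t$ elsewhere. In $\Omega_1$, put $\alpha=1/h$ in the layer at the interface and $\alpha=t$ elsewhere. We take $t$ large, depending only on $q$ and $r$. The Schur complements on the interface then satisfy
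$$c|u|^2\le S_1(u)\le C|u|^2,\qquad S_2(v)\ge c_ht\,|(I-\Pi_0)v_X|^2 .$$
If $v$ is constant on each $X_b$, then $S_2(v)\le C_h|v|^2/t$. The constants $c_h,C_h$ do not depend on $t$.

(a) Let $u,v$ be the traces of $w_1,w_2$. Choose the weighting with $Ew=v$ on $X$ and $Ew=u$ at the other interface nodes. Require $\Pi_0u_X=\Pi_0v_X$. The trace $z$ of $Ew$ satisfies $|z|\le|u|+|(I-\Pi_0)v_X|\le C\|w\|$, which bounds $S_1(z)$.

Extend $z$ into $\Omega_2$ by $w_2$ at the channel nodes and by zero at the other interior nodes. All these values are at most $C_h\|w\|$ in magnitude. Hence $S_2(z)\le(1+C_h/t)\|w\|^2$, and (a) follows.

(b) We may assume $\kappa\le q$ and $K\le n/32$, since otherwise the claim follows at once or from $\kappa\ge1$. Let $\delta$ be the diagonal matrix of the weights of $\Omega_1$ on $X$. Let $\Pi$ be the orthogonal projection onto the span of the constraints restricted to $X$. We use discrete harmonic functions whose traces $u,v$ are supported in $X$ and satisfy $\Pi(u-v)=0$. Their weighted average is $z=v+\delta(u-v)$.

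First take $v=0$ and $u=(I-\Pi)e_x$, and sum over $x\in X$. For large $t$, (1) gives $\|(I-\Pi_0)\delta(I-\Pi)\|_F^2\le1$. Therefore
$$\|\delta\|_F^2\le K+q^2+1\le n/16 .$$

Next take $v=\sum_b\pm1_{X_b}$ and $u=\Pi v$. By averaging over the signs, we can arrange that
$$|u|^2\le\sum_b|\Pi1_{X_b}|^2\le\sum_O\max_b|O\cap X_b|,$$
where $O$ ranges over the disjoint connected sets. A walk of at most $2|O|$ steps visits all of $O$, and columns of one colour are at least $4q-1$ steps apart. Thus $|O\cap X_b|\le4+4|O|/q$, and
$$|u|^2\le4K+16n/q .$$

If $|u|>\sqrt n/4$, then $\min(q,n/K)\le C$, and the claim follows from $\kappa\ge1$. Otherwise $|z|\ge|v|-|\delta v|-|u|\ge\sqrt n/2$, while $S_2(v)\le1$ for large $t$. Then (1) gives $\kappa\ge cn/(|u|^2+1)\ge c\min(q,n/K)$. ∎

## 6. Conclusion

For scalar diffusion in two dimensions, under the assumptions of Section 2, one weighted average per subedge suffices to match any choice of constraints. Only constant factors are lost in the condition number and in the number of constraints, apart from $O(1)$ further constraints per subdomain. This holds for every coefficient and every pointwise weighting. In three dimensions, connected subfaces can lose a power of $H/h$.

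Theorem 12 does not cover disconnected subobjects, such as the sets $X_b$ used in its part (a). We have also not treated deluxe scaling or systems of equations. The main practical question that remains is whether near-optimal subedges can be found more cheaply than the eigenvectors they replace.
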